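# The Exact Exponent of Greedy Regression Trees in Sparse Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a bounded, Lipschitz, convex regression function depends on a fixed number $s$ of the $p$ covariates. Suppose these covariates have densities bounded above and below, and are independent of each other and of the rest. We stop CART at an impurity threshold of order $\ell=\log(np)/n$. Under subgaussian noise, and up to powers of $\log n$, its absolute error is at most $\ell^{1/(s+2)}$ and its squared error is at most $\ell^{\gamma_s}$, where

$$\gamma_s=\min\Big\{\frac{2}{s+2},\ \min_{2\le m\le s}\frac{2(m+2)}{(2m+1)(s-m+2)}\Big\}.$$

Both exponents are exact. For a uniform design, Gaussian noise and $n^C\le p\le e^{\sqrt n}$, no pruning of the fully grown tree does better in the worst case. The exponent $\gamma_s$ equals that of a histogram on the relevant variables if and only if $s\le 8$, and it is asymptotically half as large. The upper bounds rest on a quantitative form of additive faithfulness that holds on every box.

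## 1 Setting and Notations

**Setting:**

1. We observe $n$ independent copies $(X^{(i)},Y_i)$ of $(X,Y)$, where $Y=f(X)+\epsilon$ and $X$ has distribution $P$ on $[0,1]^p$.
2. The function $f$ depends only on $x_S$, for an unknown set $S$ of size $s$. The number $s$ is fixed, while $p$ may be much larger than $n$.

**Assumptions:**

A1 $X_S$ is independent of $X_{S^c}$. The variables $X_k$, $k\in S$, are independent, with densities between $1/\kappa$ and $\kappa$.

A2 $f$ is convex and $L$-Lipschitz, and $\|f\|_\infty\le B$.

A3 $\epsilon$ is independent of $X$, centered, and subgaussian with scale $\sigma$.

**Notation:** Constants, including those in $\lesssim$ and $\asymp$, depend only on $s,\kappa,B,L,\sigma$. We put $\ell=\log(np)/n$. For a set $A$, $P_A$ and $\mathbb E_A$ denote conditioning on $X\in A$, and $f_A=\mathbb E_Af$. The norm of $L^q(P)$ is $\|\cdot\|_q$. The exponent $\gamma_s$ is defined in the abstract, with $\gamma_1=2/3$.

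### 1.1 The Tree

A split $(k,t)$ divides a box $A$ into $A'=A\cap\{x_k\le t\}$ and $A''=A\setminus A'$. Let $P_n$ be the empirical measure and $\bar Y_A$ the average response in $A$. The empirical and population impurity decreases are

$$\widehat D=\frac{P_n(A')P_n(A'')}{P_n(A)}(\bar Y_{A'}-\bar Y_{A''})^2,\qquad D=\frac{P(A')P(A'')}{P(A)}(f_{A'}-f_{A''})^2 .$$

Each is zero if a child has no mass.

CART [2] starts from $[0,1]^p$ and recursively makes the split that maximizes $\widehat D$. Thresholds are midpoints between adjacent sample values. Ties go to the smallest coordinate and then to the smallest threshold. The *fully grown tree* continues as long as sample points can be separated.

The tree $T_\lambda$ stops at every node where the largest $\widehat D$ is less than $\lambda$. The estimator $\widehat f_\lambda$ equals $\bar Y_R$ on each leaf $R$ of $T_\lambda$. The algorithm makes no use of convexity.

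### 1.2 Overview of Results

**Theorem 1.1.** *(Upper Bounds) Suppose A1, A2, A3 hold. There is a constant $C_0$ such that, with probability at least $1-1/n$, the following holds for all $\lambda\in[C_0\ell,1/2]$. The tree $T_\lambda$ splits only on coordinates in $S$, and*

$$\|\widehat f_\lambda-f\|_1\lesssim\lambda^{1/(s+2)}\log\frac1\lambda,\qquad \|\widehat f_\lambda-f\|_2^2\lesssim\lambda^{\gamma_s}\log^{2s+3}\frac1\lambda .$$

**Theorem 1.2.** *(Lower Bounds) Let $X$ be uniform on $[0,1]^p$ and let $\epsilon\sim N(0,\sigma^2)$ be independent of $X$, with $\sigma,B,L>0$. There is a constant $C$ such that the following holds when $n\ge C$ and $n^C\le p\le e^{\sqrt n}$.*

*For each inequality below, there is a function $f$ of $s$ variables satisfying A2 such that, with probability at least $1-C/n$, the inequality holds for every function $\phi$ that is constant on the leaves of the fully grown tree:*

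$$\|\phi-f\|_1\gtrsim\ell^{1/(s+2)},\qquad \|\phi-f\|_2^2\gtrsim\ell^{\gamma_s}.$$

Theorem 1.2 covers every stopping rule, every pruning and every choice of leaf values, even those made with knowledge of $f$.

The natural benchmark is the histogram on $x_S$ with side $n^{-1/(s+2)}$. It is itself a tree, and its expected squared error is $O(n^{-2/(s+2)})$ [11, Theorem 4.3]. In absolute error, CART attains the histogram exponent for every $s$ without knowing $S$.

In squared error, the term indexed by $m$ in $\gamma_s$ is smaller than $2/(s+2)$ exactly when $s+2>2m+3+3/(m-1)$. The right side has minimum $10$, so the exponents separate at $s=9$.

| $s$ | 8 | 9 | 10 | 20 | 100 |
|---|---|---|---|---|---|
| histogram | $1/5$ | $2/11$ | $1/6$ | $1/11$ | $1/51$ |
| CART | $1/5$ | $8/45$ | $10/63$ | $2/27$ | $2/161$ |

For $s\ge2$ we have $\gamma_s\ge1/s$, and taking $m\approx\sqrt s$ shows that $s\gamma_s\to1$. Thus for large $s$, in the setting of Theorem 1.2, greedy splitting nearly squares the sample size needed for a given squared error.

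Our comparison is among trees: the minimax exponent over all estimators is $4/(s+4)$. We do not determine the powers of $\log n$, and we do not treat feature subsampling.

### 1.3 Earlier Work

Xu, Chen and Lafferty [1] showed that convex functions are additively faithful under product designs: a relevant variable has a nonzero additive component. They used this for variable screening. A CART split sees only the additive components of $f$ within a box, and both convexity and independence survive restriction to a box. This observation is our starting point.

For additive models, consistency of CART forests is proved in [3], and a logarithmic rate in [4]. Polynomial rates are obtained in [5, 6] under the sufficient impurity decrease condition, which convex functions can violate (Example 1). Xu, Cai and Tan [7] obtain optimal pointwise rates for the stopping rule used here. In several dimensions they need additional assumptions on the splits. Guarantees for greedy trees with monotone targets appear in [8].

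On the negative side, [10] studies slow pointwise convergence caused by end cuts. The paper [9] separates greedy from optimal trees for binary covariates, by showing that certain relevant variables behave like irrelevant ones. Our lower bound uses that principle on a class where CART is consistent.

## 2 Convex Functions Which Greedy Splitting Misses

In both examples $X$ is uniform.

**Example 1:** For a set $M$ of $m\ge2$ coordinates and small $w$, let

$$\psi(x)=\Big(w-\sum_{k\in M}x_k\Big)_+ .$$

This corner spike has variance of order $w^{m+2}$. The function $\mathbb E[\psi\mid x_k]$ is at most $w^m$ and vanishes for $x_k>w$. So every split of the cube has $D\le w^{2m+1}$.

The sufficient impurity decrease condition asks that, on every box, some split remove a fixed fraction of the variance. Here the fraction is $O(w^{m-1})$. The single function $(x_1+x_2-1)_+$ violates the condition, because it is a corner spike on each box $[0,\frac12+w]^2$.

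**Example 2:** Let $r=s-m$ and

$$f(x)=\sum_{k\in S\setminus M}x_k+\psi(x).$$

The tree refines the $r$ linear coordinates to a width $h$ with $h^{r+2}\asymp\lambda$. If $w^{2m+1}$ is a small multiple of $h^2$, the spike loses every comparison on the way. It leaves a squared error of order $w^{m+2}$, which is the term indexed by $m$ in $\gamma_s$.

Section 4.2 makes this calculation rigorous. Theorem 4.1 shows that no function satisfying A2 is worse than these examples and the linear function.

## 3 Convex Functions are Faithful on Every Box

Until Section 4.1 we assume A1 and A2, and we work with boxes in $[0,1]^S$. Define

$$g(A)=\sup_{k,t}\sqrt{D/P(A)},\qquad F_A=f-\inf_Af .$$

If a child $A'$ of $A$ has conditional mass $\tau=P_A(A')$, then

$$\frac{D}{P(A)}=\frac{\tau}{1-\tau}(f_{A'}-f_A)^2,\qquad\text{so}\qquad \big|\mathbb E_A[(f-f_A)\mathbf 1_{A'}]\big|\le g(A)\sqrt{\tau(1-\tau)}. \tag{3.1}$$

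We often rescale $A$ to the unit cube. Then $P_A$ is a product measure with marginal densities between $\kappa^{-2}$ and $\kappa^2$. We write $\delta(t)=\min(t,1-t)$.

**Theorem 3.1.** *Let $A$ be a box with sides $h_k$, and let $G\ge g(A)$ be positive.*

*(a) $\mathbb E_AF_A\lesssim G$. In rescaled coordinates, $\mathbb E_A[F_A\mid x_k=t]\lesssim G\,\delta(t)^{-1/2}$.*

*(b) Let $u>0$, $M=\{k:h_k>u/(2sL)\}$ and $m=|M|$. Suppose $F_A>u$ somewhere on $A$. Then $m\ge1$, and the number $w$ defined by $G=uw^{m-1/2}$ satisfies*

$$P_A(F_A>u)\lesssim w^m,\qquad \prod_{k\in M}h_k\gtrsim(u/w)^m,\qquad w\gtrsim u .$$

**Lemma 3.1.** *$\mathbb E_AF_A\lesssim g(A)$.*

*Proof.* Rescale $A$, assume $f_A=0$, and drop $A$ from the notation. A convex function $\varphi$ on the cube satisfies $\varphi(x)\ge2\varphi(\frac{x+y}2)-\varphi(y)$. Integrating in $y$ gives

$$-\inf\varphi\lesssim\mathbb E|\varphi|. \tag{3.2}$$

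So it suffices to show that $\mathbb E|f|\lesssim g$.

The additive component $\mu_k(t)=\mathbb E[f\mid x_k=t]$ is convex and centered. The set where it is negative is an interval, so (3.1) gives $\mathbb E|\mu_k|\le2g$.

Let $\mathsf A_k$ be the $L^2$ projection onto functions that are affine in $x_k$. It is bounded on $L^1$, because $\operatorname{Var}X_k\gtrsim1$. Let $c_k=\mathbb EX_k$. If $\varphi(x_k)$ is convex with supporting line $l$ at $c_k$, then

$$\mathbb E|\varphi-\mathsf A_k\varphi|\lesssim\mathbb E(\varphi-l)=\mathbb E\varphi-\varphi(c_k).$$

Apply this on each line in direction $k$ and average. With (3.2) we get $\mathbb E|f-\mathsf A_kf|\lesssim-\mu_k(c_k)\lesssim g$. By telescoping, $f$ is within $O(g)$ in $L^1$ of the multi-affine function $(\prod_k\mathsf A_k)f$.

Suppose the lemma fails. Then there are admissible product measures $P_i$ and centered convex functions $f_i$ with $\mathbb E_i|f_i|=1$ and $g_i\to0$. The norms of $L^1(P_i)$ are uniformly equivalent, and multi-affine functions form a finite-dimensional space. Hence a subsequence converges in $L^1$ to a multi-affine function $v$.

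The Hessian of $v$ is positive semidefinite and has zero diagonal. As in [1], it therefore vanishes, and $v$ is affine. The centered additive components of $v$ under $P_i$ tend to zero in $L^1$, since those of $f_i$ do. Thus $v$ is constant. This contradicts $\mathbb E_if_i=0$ and $\mathbb E_i|f_i|=1$. □

*Proof of Theorem 3.1.* Rescale, and write $F=F_A$. Lemma 3.1 and (3.1) give

$$\mathbb E_A\big[F\,\mathbf 1\{\delta(x_k)\le t\}\big]\lesssim G\sqrt t. \tag{3.3}$$

A convex function at the center of a box is at most its Lebesgue average over that box. Applying this to $\mathbb E_A[F\mid x_k=\cdot\,]$ on $[t-\delta(t),t+\delta(t)]$ proves (a). Applying it to $F$, on the box with center $x$ and half-widths $\delta(x_k)$, gives

$$F(x)\lesssim G\,\Psi\big((\delta(x_k))_k\big),\qquad\text{where}\quad\Psi(d)=\frac{\sqrt{\min_kd_k}}{\prod_kd_k}. \tag{3.4}$$

For (b), note that $F$ is $Lh_k$-Lipschitz in the rescaled coordinate $k$. If $m=0$, then $F\le u/2$ everywhere, so $m\ge1$.

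Suppose $F(x)>u$. Moving a coordinate outside $M$ to $1/2$ changes $F$ by at most $u/(4s)$. After all these moves, (3.4) gives $\Psi((\delta(x_k))_{k\in M})\gtrsim u/G$. In $m$ variables, $\Psi$ is homogeneous of degree $\frac12-m$. The set $\{\Psi>1\}\subset(0,\infty)^m$ has finite volume: writing the smallest coordinate as $t$ and the others as $ty_j$ with $y_j\ge1$, this volume is

$$\int_{[1,\infty)^{m-1}}\Big(\prod_jy_j\Big)^{-2m/(2m-1)}dy<\infty .$$

Scaling now gives $P_A(F>u)\lesssim w^m$.

Next move each coordinate $k\in M$ by at most $e_k=u/(4sLh_k)<1/2$, so that $\delta(x_k)\ge e_k$. We still have $F>u/2$. Since $\Psi(d)\le(\prod_kd_k)^{1/(2m)-1}$, (3.4) gives $\prod_{k\in M}e_k\lesssim w^m$. This is the second claim. The third follows because $h_k\le1$. □

## 4 Deterministic Conditions

Call a finite tree of boxes *$\lambda$-greedy* if it satisfies two conditions:

1. Every split of a node $A$ has $D\ge\frac12\max\{\lambda,\,P(A)g(A)^2\}$.
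2. Every leaf $R$ has $P(R)g(R)^2\le2\lambda$.

Let $f_T$ be the function equal to $f_R$ on each leaf $R$ of $T$.

**Theorem 4.1.** *(Deterministic) Suppose A1 and A2 hold. Let $0<\lambda\le1/2$ and let $T$ be $\lambda$-greedy. Then*

$$\|f-f_T\|_2^2\lesssim\lambda^{\gamma_s}\log^{2s+3}\frac1\lambda, \tag{4.1}$$

$$\|f-f_T\|_1+\sum_{\text{leaves }R}\sqrt{\lambda P(R)}\lesssim\lambda^{1/(s+2)}\log\frac1\lambda . \tag{4.2}$$

We first show that a very unbalanced split requires curvature near the cut.

**Lemma 4.1.** *There are constants $K\ge1$ and $\tau_0\in(0,\frac12)$ with the following property. Let a node $A$ of a $\lambda$-greedy tree be split on coordinate $k$. Let $A'$ be a child, with conditional mass $\tau$ and $k$-th side of length $h'$. Then $h'\gtrsim g(A)$.*

*Suppose also that $\tau<\tau_0$. Reflect so that $A'$ is the left child, with side $[a,a+h']$, and let $\mu(t)=\mathbb E_A[f\mid x_k=t]-f_A$. Then $[a,a+2Kh']$ lies in the $k$-th side of $A$, and*

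$$g(A)/\sqrt\tau\ \lesssim\ f_{A'}-f_A\ \lesssim\ \mu(a)-2\mu(a+Kh')+\mu(a+2Kh'). \tag{4.3}$$

*Proof.* Put $J=f_{A'}-f_A$ and $g=g(A)$. For $\tau\le1/2$, (3.1) gives $|J|\ge g/(2\sqrt\tau)$. Lemma 3.1 gives $J\ge-Cg$, so $J>0$ when $\tau$ is small.

If $2Kh'$ is at most half the side of $A$, Theorem 3.1(a) gives $|\mu(a+iKh')|\lesssim g/\sqrt{K\tau}$ for $i=1,2$. Choose $K$ so that this bound is at most $J/8$. Then choose $\tau_0$ so that the preceding conditions hold.

The convex function $\mu$ has mean $J$ on $[a,a+h']$ and is less than $J$ at $a+Kh'$. Hence $\mu(a)\ge J$, and the second difference in (4.3) is at least $J/2$. It is also at most $2LKh'$, so $h'\gtrsim g$.

If $\tau\ge\tau_0$, the $k$-th side of $A$ has length $O(h')$. Since $\mu$ is $L$-Lipschitz, $g\lesssim|f_{A'}-f_{A''}|\lesssim h'$. □

We will use the following consequence repeatedly:

$$\text{if }G\lesssim1\text{ and all proper ancestors of a node have }g>G,\text{ then all its sides are}\gtrsim G. \tag{4.4}$$

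*Proof of (4.1).* Let $E_u$ be the set of points $x$ such that $F_R(x)>u$, where $R$ is the leaf containing $x$. Then

$$\|f-f_T\|_2^2\le\int_0^{2B}2uP(E_u)\,du .$$

It suffices to prove that $u^2P(E_u)\lesssim\lambda^{\gamma_s}\log^{2s+2}(1/\lambda)$ when $\sqrt\lambda\le u\le2B$ and $P(E_u)\ge\lambda$.

The difficulty is that $g$ can increase along a path when a spike is uncovered. A leaf may then be much thinner than its own variation suggests. We pass to the ancestor at which $g$ is nearly smallest, and bound the refinement that takes place below it.

**Step 1. Selecting leaves.** Discard the leaves with $P_R(E_u)<\lambda/2$. This loses at most half of $E_u$. For each remaining leaf $R$, let $G$ be the power of two with

$$G/2<\min_{A\supseteq R}g(A)\le G,$$

where the minimum is over nodes, including $R$. Theorem 3.1(b) gives $\lambda^s\lesssim G\lesssim1$, so $G$ takes $O(\log\frac1\lambda)$ values. Keep the value that carries the largest part of $E_u$. By (4.4), all sides of the kept leaves are $\gtrsim G$. The leaf condition then gives

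$$G^{s+2}\lesssim\lambda. \tag{4.5}$$

The maximal nodes with $g\le G$ are disjoint and cover the kept leaves. Choose the one, $A^*$, in which the kept part of $E_u$ has the largest conditional probability. Let $H_k$ be its sides, and rescale it to the unit cube.

For each kept leaf $R\subseteq A^*$, consider the following $2s+1$ numbers:

- the rescaled side lengths $\eta_k(R)$;
- the distances $d_k(R)=\sup_{x\in R}\delta(x_k)\ge\eta_k(R)/2$;
- the fraction $\alpha(R)=P_R(E_u)$.

Each lies between $c\lambda^s$ and $1$. Round them down to powers of two, and select the class that carries the largest part of $E_u$. Call its rounded values $\eta_k,d_k,\alpha$. Let $U$ be the union of the selected leaves, and put $\pi=P_{A^*}(U)$ and $Q=\pi\alpha$. Then

$$P(E_u)\lesssim Q\log^{2s+2}(1/\lambda).$$

It remains to prove that $u^2Q\lesssim\lambda^{\gamma_s}$.

Apply Theorem 3.1(b) to $A^*$, $u$ and $G$, obtaining $M$, $m$ and $w$. We have

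$$Q\lesssim w^m,\qquad\prod_{k\in M}H_k\gtrsim(u/w)^m,\qquad u\lesssim w,\qquad\prod_{k\in M}d_k\gtrsim\pi. \tag{4.6}$$

The last inequality holds because $\delta(x_k)\le2d_k$ on $U$ for every $k$.

If $m=1$, or $w\ge1$, or $Q\le w^{2m-1}$, then $u^2Q\lesssim G^2$, and (4.5) finishes the proof. So assume that $m\ge2$, $w<1$ and $Q>w^{2m-1}$.

**Step 2. The selected leaves are visible from above.** Put $\Gamma=u\alpha^{1-1/(2m)}$. Let $A\subseteq A^*$ be a node. It has at most $m$ sides longer than $u/(2sL)$ in the original scale. Also $E_u\cap A\subseteq\{F_A>u\}$, and $P_A(E_u)\ge\alpha P_A(U)$. Theorem 3.1(b) therefore gives

$$g(A)\gtrsim u\big(\alpha P_A(U)\big)^{1-1/(2m)}\ge\Gamma P_A(U). \tag{4.7}$$

In particular, $g(R)\gtrsim\Gamma$ for selected leaves, and $\theta:=\Gamma\pi/G\lesssim1$.

**Step 3. Side lengths.** We claim that $\eta_k\gtrsim\theta d_k$ for every $k$. Fix $k$ and write $\eta=\eta_k$, $d=d_k$. Since $\theta\lesssim1$, we may assume that $\eta\le cd$ for a small constant $c$. In this step, probabilities are conditional on $A^*$, and $F=F_{A^*}$.

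Each selected leaf has a lowest ancestor that is split on coordinate $k$, and this ancestor lies in $A^*$. Let $A_i=I_i\times C_i$ be the maximal nodes among these ancestors, where $I_i$ is the $k$-th side. They are disjoint and cover $U$. By (4.7),

$$\Gamma\pi\lesssim\sum_iP(A_i)g(A_i). \tag{4.8}$$

Each $A_i$ has a child whose $k$-th side is that of a selected leaf. Let $\tau_i$ be the conditional mass of this child in $A_i$.

For $y=x_{-k}$, let $\Lambda(y)$ be the Lipschitz constant of $F(\cdot,y)$ on $[d/2,1-d/2]$. Since $F$ is nonnegative and convex,

$$\Lambda(y)\le\frac4d\big(F(d/4,y)+F(1-d/4,y)\big).$$

Theorem 3.1(a) gives $\mathbb E\Lambda\lesssim Gd^{-3/2}$. We divide the sum in (4.8) into two terms.

*Term 1: $\tau_i\ge\tau_0$.* Here $|I_i|\lesssim\eta$, so $d/2\le\delta\le3d$ on $I_i$ when $c$ is small. Bounding the difference between the means of the two children gives $g(A_i)\lesssim\eta\,\mathbb E[\Lambda\mid C_i]$. These nodes contribute at most a constant times

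$$\eta\,\mathbb E\big[\Lambda\,\mathbf 1\{\delta(x_k)\le3d\}\big]\lesssim G\eta d^{-1/2}\le G\eta/d .$$

*Term 2: $\tau_i<\tau_0$.* Let $\Delta_i(y)$ be the second difference of $F(\cdot,y)$ at the three points in (4.3). Since $\tau_i\lesssim\eta/|I_i|$ and $|I_i|\le1$, Lemma 4.1 gives

$$P(A_i)g(A_i)\lesssim\sqrt\eta\int_{C_i}\Delta_i(y)\,dP(y).$$

The three points span an interval of length $O(\eta)$ inside $I_i\cap[d/2,1-d/2]$. Thus $\Delta_i(y)$ is at most $O(\eta)$ times the increase in the slope of $F(\cdot,y)$ over the interior of that interval. For fixed $y$, the intervals with $y\in C_i$ have disjoint interiors, so these increases sum to at most $2\Lambda(y)$. These nodes contribute at most a constant times

$$\eta^{3/2}\,\mathbb E\Lambda\lesssim G(\eta/d)^{3/2}\le G\eta/d .$$

Hence $\Gamma\pi\lesssim G\eta/d$, which is the claim.

**Step 4. Collecting the bounds.** Let $r=s-m$, and let $R$ be a selected leaf. Its sides outside $M$ are $\gtrsim G$. The leaf condition, (4.6), and Steps 2 and 3 give

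$$\lambda\gtrsim\Gamma^2G^r\prod_{k\in M}H_k\eta_k\gtrsim\Gamma^2G^r(u/w)^m\pi\theta^m=G^{r+2}(u/w)^m\,\pi^{m+1}(\alpha/w^m)^{\nu},$$

where $\nu=(m+2)(1-\frac1{2m})=m+\frac32-\frac1m$. Since $m\ge2$, we have $\nu\ge m+1$, so $\pi^{m+1}\ge\pi^\nu$. With $z=Q/w^m$, it follows that

$$\lambda\gtrsim(uw^{m-1/2})^{r+2}(u/w)^mz^\nu,\qquad u^2Q=u^2w^mz .$$

After changing $u$ and $z$ by bounded factors, we may assume that $u\le w$ and $w^{m-1}\le z\le1$. We can then write

$$u=w_0w,\qquad w=w_1w_2,\qquad z=w_2^{m-1},\qquad w_0,w_1,w_2\in(0,1].$$

Using $(m-1)\nu\le m(m+\frac12)$, we obtain

$$u^2Q\lesssim w_0^{2}\,w_1^{m+2}\,w_2^{2m+1},\qquad \lambda\gtrsim w_0^{s+2}\,w_1^{(m+1/2)(r+2)}\,w_2^{(m+1/2)(s+2)} .$$

The ratios of corresponding exponents are

$$\frac2{s+2},\qquad\frac{2(m+2)}{(2m+1)(s-m+2)},\qquad\frac2{s+2}.$$

Each is at least $\gamma_s$. Therefore $u^2Q\lesssim\lambda^{\gamma_s}$. □

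*Proof of (4.2).* Let $G$ be a large multiple of $\lambda^{1/(s+2)}$. By (4.4) and the leaf condition, every leaf lies in a node with $g\le G$. On each maximal such node $A$, Lemma 3.1 gives $\mathbb E_A|f-f_T|\le2\mathbb E_AF_A\lesssim G$. This bounds the first term.

For the second term, note that every leaf has mass $\gtrsim\lambda$, since $D\le4B^2P(A')$ for either child $A'$. For a power of two $v$, let $U_v$ be the union of the leaves with mass in $[v,2v)$, and put $\rho=\sqrt{\lambda/v}$. These leaves contribute at most $\rho P(U_v)$. The values $v\ge\lambda^{s/(s+2)}$ contribute $O(\lambda^{1/(s+2)})$ in total. For smaller $v$, it suffices to prove that

$$\rho P(U_v)\lesssim v^{1/s}\log(1/\lambda). \tag{4.9}$$

Now let $G$ be a large multiple of $v^{1/s}$. By (4.4), every leaf in $U_v$ has a proper ancestor with $g\le G$. Let $A$ be a maximal node with $g\le G$. Rescale it, and write $F=F_A$. We consider two kinds of leaves $R\subseteq U_v\cap A$.

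Suppose $R$ has conditional mass less than $\tau_0$ in its parent. By (3.1) and Lemma 4.1, $f_R$ exceeds the mean on the parent by at least $c\rho$. So $\mathbb E_RF\gtrsim\rho$, and by Lemma 3.1 these leaves have total $P_A$-mass $O(G/\rho)$.

Otherwise the parent has mass $O(v)$, so its split has $D/P(\text{parent})\gtrsim\rho^2$. Fix the split coordinate $k$, and let $A_i=I_i\times C_i$ be the maximal such parents. The ratio $D/P(A_i)$ is at most the second moment of $\mathbb E_{A_i}[F\mid x_k]$. Minkowski's inequality, followed by Cauchy–Schwarz on each line, gives

$$\rho\sum_iP_A(A_i)\lesssim\sum_i\int_{C_i}P_A(x_k\in I_i)^{1/2}\,\|F(\cdot,y)\mathbf 1_{I_i}\|_2\,dP_A(y)\le\mathbb E_A\|F(\cdot,y)\|_2 .$$

Here the norms are taken in $x_k$ under $P_A$. On a dyadic interval, $F(\cdot,y)$ is at most the sum of its endpoint values. Also $F\le2B$. Hence, for any $N\ge2$,

$$\|F(\cdot,y)\|_2\lesssim2^{-N/2}+\sum_{j=1}^N2^{-j/2}\big(F(2^{-j},y)+F(1-2^{-j},y)\big).$$

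By Theorem 3.1(a), the expectation is $O(2^{-N/2}+NG)$. Take $N\asymp\log(1/\lambda)$ with $2^{-N/2}\le\lambda\lesssim G$. Summing over $k$ and over the maximal nodes $A$ proves (4.9). □

### 4.1 Probabilistic Condition: Controlling False Positives and Risk

*Proof of Theorem 1.1.* We work on the event of Lemma 5.1, with $\lambda\ge\lambda_0=C_0\ell$.

If a box restricts only coordinates in $S$, then by A1 every split on another coordinate has $D=0$. Such a split has $\widehat D\le\lambda/100$. By induction, $T_\lambda$ splits only on $S$.

A split made by $T_\lambda$ has $\sqrt D\ge0.9\sqrt\lambda$. Its $\sqrt D$ is also within $0.2\sqrt\lambda$ of the supremum at that node. At a leaf, every split has $\sqrt D\le1.1\sqrt\lambda$. Thus $T_\lambda$ is $\lambda$-greedy.

Every leaf $R$ other than the root has mass at least $\lambda/(8B^2)$. So Lemma 5.1(ii) gives $|\bar Y_R-f_R|\le\sqrt{\lambda/P(R)}$ on all leaves. The $L^1$ bound now follows from (4.2).

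Let $N(\lambda)$ be the number of leaves of $T_\lambda$. Then $\|\widehat f_\lambda-f_{T_\lambda}\|_2^2\le\lambda N(\lambda)$. We count leaves by comparing dyadic thresholds, as is usual in adaptive approximation [12]. The tree $T_\lambda$ refines $T_{2\lambda}$. Each additional split has $D\ge\lambda/2$, and by orthogonality these decreases sum to at most $\|f-f_{T_{2\lambda}}\|_2^2$. For $\lambda\le1/4$, (4.1) gives

$$N(\lambda)-N(2\lambda)\lesssim\lambda^{\gamma_s-1}\log^{2s+3}(1/\lambda).$$

For $\lambda>1/4$ we have $N(\lambda)\lesssim1$. Since $\gamma_s<1$, summation gives $\lambda N(\lambda)\lesssim\lambda^{\gamma_s}\log^{2s+3}(1/\lambda)$. Together with (4.1), this proves the $L^2$ bound. □

### 4.2 Probabilistic Condition: Forcing False Negatives

*Proof of Theorem 1.2.* Let $S$ consist of the last $s$ coordinates, and let $a=\min(B,L)/(s+1)$. We use the events of Lemma 5.1 and Lemma 5.2(i), and the event $\max_i|Y_i|\lesssim\sqrt{\log n}$. Together they have probability at least $1-3/n$.

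Below, $c$ is a small constant on which the implied constants do not depend until it has been fixed. Since $\log p\le\sqrt n$, the scales $h$ and $w$ are at most a negative power of $n$.

**Part 1. The spike.** Fix $2\le m\le s$ and $M\subseteq S$ with $|M|=m$. Put $r=s-m$, $h=\lambda_0^{1/(r+2)}$ and $w^{m+1/2}=ch$. Let $f$ be $a$ times the function of Example 2. We show that the fully grown tree never splits on $M$.

Let $T^\circ$ be the tree fully grown without the coordinates in $M$. It plays the role of the restricted regression in [1]. It suffices to show that no coordinate in $M$ wins at a node of $T^\circ$.

Consider a node $A$ of $T^\circ$ reached through splits with $\widehat D\ge\lambda_0$. It restricts only coordinates in $S\setminus M$. By Example 1, a split of $A$ on $M$ satisfies

$$\sqrt{\widehat D}\le ach\sqrt{P(A)}+\sqrt{\lambda_0}/10. \tag{4.10}$$

If $r\ge1$, bisecting the longest side in $S\setminus M$ gives

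$$D\ge a^2P(A)^{1+2/r}/16. \tag{4.11}$$

Suppose the split of $A$ in $T^\circ$ has decrease $\widehat D^\circ\ge\lambda_0$. If $P(A)\le h^r$, the right side of (4.10) is at most $(ac+0.1)\sqrt{\lambda_0}$. If $P(A)>h^r$, then (4.11) and Lemma 5.1 bound it by $(4.4c+0.1)\sqrt{\widehat D^\circ}$. In both cases $M$ loses when $c$ is small.

Suppose instead that $\widehat D^\circ<\lambda_0$. Then $P(A)\lesssim h^r$, by (4.11) if $r\ge1$ and trivially if $r=0$. Every remaining node of $T^\circ$ lies in such an $A$. By Lemma 5.1(iii), its sample set $I$ satisfies

$$\sum_{i\in I}(1+Y_i^2)\lesssim nh^r. \tag{4.12}$$

Now condition on the responses and on all coordinates outside $M$. This determines $T^\circ$, the nodes that satisfy (4.12), and whether the bound on $\max_i|Y_i|$ holds. Assume that it does.

The vectors $X_M^{(i)}$ are conditionally independent. Their densities are proportional to a Gaussian likelihood ratio, which equals $1$ outside $[0,w]^m$ and is $1+O(w(1+|Y_i|))$ inside. Integrating out $m-1$ coordinates shows that the density $q_i$ of $X_k^{(i)}$, $k\in M$, satisfies

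$$\int q_i^2-1\lesssim w^{2m+1}(1+Y_i^2).$$

Under (4.12), the sum over $i\in I$ is $O(c^2n\lambda_0)$. This is at most $\frac14\log p$ for small $c$. There are at most $2n$ nodes. By Lemma 5.2, $M$ therefore loses at all remaining nodes, outside an event of probability $2nsp^{-1/8}\lesssim1/n$.

On the resulting event, no function $\phi$ that is constant on the leaves depends on $x_M$. Hence

$$\|\phi-f\|_2^2\ge a^2\operatorname{Var}\psi\gtrsim w^{m+2}\asymp\ell^{\frac{2(m+2)}{(2m+1)(s-m+2)}} .$$

**Part 2. The linear function.** Let $f=a\sum_{k\in S}x_k$ and $h=\lambda_0^{1/(s+2)}$. Here $g(A)$ is comparable to the longest side of $A$ in $S$. Every split node of $T_{\lambda_0}$ therefore has $g\gtrsim h$. By (4.4) and the leaf condition, every leaf of $T_{\lambda_0}$ has all its $S$-sides of order $h$.

Below these leaves, call a split on $S$ *short* if its threshold is within $ch$ of an end of the side being split. We show that there are no short splits.

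Consider the first short split on a path. Below the leaf of $T_{\lambda_0}$, it is preceded by $O(1/c)$ splits on $S$, since each of them shortens a side by at least $ch$.

With probability $1-O(1/n)$, the sample values in each coordinate of $S$ are more than $n^{-3}$ apart. Each threshold can then be moved to an adjacent multiple of $n^{-3}$ without changing how it divides the sample. The sample set $I$ of the node is thus specified by the following description:

1. the rounded leaf of $T_{\lambda_0}$;
2. the rounded splits on $S$, and the branches taken;
3. for each intervening run of splits outside $S$, the index of its final node in the tree grown from its initial node using only coordinates outside $S$.

Each index takes at most $2n$ values. So there are at most $n^{C'}$ descriptions, where $C'$ depends on $c$.

Fix a description, a coordinate $k\in S$, and one end of its rounded $k$-th side $J$, where $|J|\lesssim h$. Condition on the responses, on all other coordinates, on which $X_k^{(i)}$ lie in $J$, and on the values of those that do not. This determines $I$. By Lemma 5.1(iii), we need only consider the case $\sum_{i\in I}(1+Y_i^2)\lesssim nh^s$.

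The variables $X^{(i)}_k$, $i\in I$, are conditionally independent. Relative to the uniform law on $J$, their densities are $q_i=1+O(|J|(1+|Y_i|))$. Replace $q_i$ by its average on the part of $J$ farther than $2ch$ from the chosen end. This does not affect the splits within $2ch$ of that end. The modified densities satisfy

$$\int q_i^2-1\lesssim\min\{1,ch/|J|\}\,|J|^2(1+Y_i^2)\lesssim ch^2(1+Y_i^2).$$

The sum over $i\in I$ is $O(cn\lambda_0)\le\frac14\log p$ for small $c$. By Lemma 5.2 and a union bound, there is no short split, outside an event of probability $2sn^{C'}p^{-1/8}$. This is $O(1/n)$ when $p\ge n^C$ and $C$ is large.

All leaves of the fully grown tree then have $S$-sides of length at least $ch$. For every $\phi$ that is constant on the leaves,

$$\|\phi-f\|_2\ge\|\phi-f\|_1\gtrsim\ell^{1/(s+2)}.$$

Part 2 proves the first inequality of the theorem. The worst of the functions in Parts 1 and 2 proves the second. □

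## 5 Supporting Technical Results

### 5.1 Concentration of Measure

We use the relative Vapnik–Chervonenkis inequality [13, Theorem 5.1] in the following form. Suppose a class of sets cuts out at most $\mathcal N$ subsets of any $2n$ points. Then, with probability at least $1-\beta$, every set $E$ in the class satisfies

$$|P_n(E)-P(E)|\lesssim\sqrt{P(E)\zeta}+\zeta,\qquad\zeta=\frac{\log(8\mathcal N/\beta)}n .$$

**Lemma 5.1.** *Suppose A1, A2, A3 hold. There is a constant $C_0$ such that, with $\lambda_0=C_0\ell$ and with probability at least $1-1/n$, the following hold for all boxes $A$ that restrict only coordinates in $S$.*

*(i) Every split of $A$, on any of the $p$ coordinates, has $|\sqrt{\widehat D}-\sqrt D|\le\sqrt{\lambda_0}/10$.*

*(ii) If $P(A)\ge\lambda_0/(1+8B^2)$, then $P(A)(\bar Y_A-f_A)^2\le\lambda_0$.*

*(iii) $\sum_{i:X^{(i)}\in A}(1+Y_i^2)\lesssim n(P(A)+\ell)$.*

*Proof.* Let $E$ range over these boxes and their children. The sets $E$ and $E\cap\{f>y\}$ cut out at most $p\,n^{O(s)}$ subsets of $2n$ points. Apply the inequality above and integrate over $y\in[-B,B]$. This gives

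$$|P_n(E)-P(E)|+|P_n(f\mathbf 1_E)-P(f\mathbf 1_E)|\lesssim\sqrt{P(E)\ell}+\ell .$$

Conditionally on the design, the subgaussian and subexponential tail bounds and a union bound give

$$|P_n(\epsilon\mathbf 1_E)|\lesssim\sqrt{P_n(E)\ell},\qquad P_n(\epsilon^2\mathbf 1_E)\lesssim P_n(E)+\ell .$$

This proves (iii). If $P(E)\ge C_1\ell$ for a large constant $C_1$, these bounds also give

$$\Big|\frac{P_n(E)}{P(E)}-1\Big|+|\bar Y_E-f_E|\lesssim\sqrt{\frac{\ell}{P(E)}} . \tag{5.1}$$

This proves (ii) when $C_0$ is large.

For (i), let $v$ be the smaller of the population masses of the two children. If $v<C_1\ell$, then $D\lesssim\ell$. In that case one child has empirical mass $O(\ell)$, and $|\bar Y_E|\le B+O(\sqrt{\ell/P_n(E)})$ for both children. So $\widehat D\lesssim\ell$ as well.

If $v\ge C_1\ell$, use (5.1). The mass factor in $\sqrt D$ is at most $\sqrt v$ and is estimated with relative error $O(\sqrt{\ell/v})$. The difference of means is at most $2B$ and is estimated with absolute error $O(\sqrt{\ell/v})$.

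In both cases $|\sqrt{\widehat D}-\sqrt D|\lesssim\sqrt\ell$, which proves (i) for large $C_0$. □

### 5.2 Competing with Irrelevant Variables

For $I\subseteq\{1,\dots,n\}$ and $z\in\mathbb R^I$, let $\widehat D(I,z)$ be the largest decrease obtained by splitting the sample set $I$ at a threshold of $z$. Let $V$ have independent uniform entries, independent of the data. Define $\xi(I)$ as the smallest number such that

$$\Pr\big(\widehat D(I,V)>\xi(I)\mid Y_1,\dots,Y_n\big)\le p^{-1/2}.$$

**Lemma 5.2.** *Let $X$ be uniform, let $S$ consist of the last $s$ coordinates, and let $p\ge n^{16}$ with $n$ large.*

*(i) With probability at least $1-1/n$, for every $I$, a split on $S$ can win at a node with sample set $I$ only if its decrease exceeds $\xi(I)$.*

*(ii) Let $\mathcal G$ be a $\sigma$-field that determines $I$ and the responses. Suppose that, given $\mathcal G$, the variables $z_i$, $i\in I$, are independent, with densities $q_i$ relative to the uniform law on a common interval. If $\sum_{i\in I}(\int q_i^2-1)\le\frac14\log p$, then*

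$$\Pr\big(\widehat D(I,z)>\xi(I)\mid\mathcal G\big)\le p^{-1/8}.$$

*Proof.* Given the responses, the $p-s$ irrelevant coordinates are independent. Each achieves a decrease of at least $\xi(I)$ with probability at least $p^{-1/2}$. The probability that, for some $I$, none of them does is at most

$$2^n\exp\big(-(p-s)p^{-1/2}\big)\le1/n .$$

Ties go to the smaller coordinate, so (i) follows.

For (ii), note that $\widehat D(I,z)$ depends only on the ranks of $z$. By Cauchy–Schwarz, the probability is at most

$$\Big(p^{-1/2}\prod_{i\in I}\int q_i^2\Big)^{1/2}\le\big(p^{-1/2}p^{1/4}\big)^{1/2}=p^{-1/8}.\qquad\square$$
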